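# A TWO-STEP PROOF OF THE INTERVENTION-AWARE TRAINING CHARACTERISATION

Claude

*Autonomous unpublished manuscript*

## Abstract

What does softmax training retain about its data? The main theorem of *An Operator-Theoretic Characterisation of Label Noise Detection* answers that the reweighted gradient fields retain exactly the feature measure and a linear operator of label totals. Its proof passes through half-spaces, projected measures and uniqueness of the Fourier transform. This note proves the full theorem from two explicit formulas. A difference of two gradients cancels the labels and tends to the integral of an exponential. A power series in exponentials then tends to the indicator of an orthant, giving the distribution function of the features. The only outside facts needed are dominated convergence and that a distribution function determines its measure. The same two steps give a recovery formula and cover signed sources.

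## 1 Introduction

A detector built on training dynamics sees the training set through its gradients. It is therefore useful to know when two datasets have the same gradients. Anonymous (2027, Theorem 1) settles this for fixed-feature softmax models under a family of example reweightings. The substantial direction is necessity: equal gradient fields force equal feature measures.

The obstacle is that a sigmoid varies in only one direction, while a measure records how all coordinates vary together. Steepening the sigmoid gives the masses of half-spaces. Half-spaces are not closed under intersection, so a further result, the Cramér–Wold theorem, is needed to recover the measure.

The tail of the sigmoid avoids this obstacle. It is an exponential, and the product of exponentials in two directions is an exponential in a third. A classical device of Phragmén turns these products into indicators of orthants, which are closed under intersection.

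This note makes two contributions:

1. **Direct identification:** a proof of the full characterisation that uses no Fourier analysis, approximation theorem or transform uniqueness theorem (Section 2 and Appendix A).
2. **Explicit recovery:** a formula for the feature distribution in terms of one gradient entry (Section 3 and Appendix B).

## 2 Information Retained by the Gradient Field

**Two datasets on a square.** Place one dataset at $(0,0)$ and $(1,1)$, and another at $(0,1)$ and $(1,0)$. No function of a single coordinate has different averages on the two. The product $e^{z_1}e^{z_2}$ does, with averages $(1+e^2)/2$ and $e$. This product is the single exponential $e^{z_1+z_2}$, so the tail of one sigmoid detects it. The proof applies this observation to all products of coordinate exponentials.

**Sources and gradients.** Let $K\subset\mathbb R^d$ be compact. For $z\in K$, write $x=(z,c_0)$ with a known intercept $c_0\ne0$. There are $C\ge2$ classes. A *source* is a finite positive Borel measure $\nu$ on $K\times\{1,\dots,C\}$, with feature marginal $\mu$. The common objective normalisation is absorbed into $\nu$. Two sources with different compact supports are compared on their union.

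The admissible weights form a family $\mathcal A$ of known bounded nonnegative Borel functions on $K$. Its linear span $\mathcal H$ contains the constant $1$. For $h\in\mathcal H$ and $W\in\mathbb R^{(d+1)\times C}$, put

$$
\mathcal B(h)=\int h\,x\,e_y^\top\,d\nu,\qquad
G_h(W)=\int h\,x\,\operatorname{softmax}(W^\top x)^\top d\mu-\mathcal B(h). \tag{1}
$$

Full-batch training with declared weights $h_s\in\mathcal A$, learning rates $\gamma_s$ and ridge strengths $\lambda_s$ follows

$$
W_{s+1}=W_s-\gamma_s\bigl(G_{h_s}(W_s)+\lambda_sW_s\bigr). \tag{2}
$$

A *detector readout* is a function of a finite trajectory and a fixed evaluation query. Primes mark the objects of a second source.

**Theorem 1 (Training characterisation; Anonymous, 2027).** *For two sources, the following are equivalent:*

1. *$G_h(W)=G'_h(W)$ for all $h\in\mathcal A$ and all $W$;*
2. *$\mu=\mu'$, and $\mathcal B(h)=\mathcal B'(h)$ for all $h\in\mathcal H$.*

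*When these hold, the sources have the same finite trajectories (2) from any common initial state, and the same detector readouts.*

The proof rests on two limits:

$$
\frac1t\left(\frac{2te^{u\cdot z}}{1+2te^{u\cdot z}}-\frac{te^{u\cdot z}}{1+te^{u\cdot z}}\right)\xrightarrow[t\downarrow0]{}e^{u\cdot z},
\qquad
\exp\Bigl(-\frac1n\sum_{j=1}^d e^{n(z_j-a_j)}\Bigr)\xrightarrow[n\to\infty]{}\mathbf 1\{z\le a\},
$$

where $z\le a$ is meant coordinatewise. The first leads from gradients to exponentials, and the second from exponentials to the distribution function. Taking a difference removes the label term without having to identify it. The factor $1/n$ makes the second limit correct on the boundary of the orthant, so atoms need no separate treatment. Appendix A gives the complete proof.

## 3 From Identification to Explicit Recovery

**Reading one gradient entry.** For $u\in\mathbb R^d$ and $t>0$, let $W_{u,t}$ have first column

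$$
\bigl(u,\ c_0^{-1}\log((C-1)t)\bigr) \tag{3}
$$

and all other columns zero. Write $g(u,t)=c_0^{-1}[G_1(W_{u,t})]_{d+1,1}$ for the rescaled intercept gradient of the first class under the constant weight.

**Corollary 1 (Recovery of the source).** *The limit $L(u)=\lim_{t\downarrow0}\,(g(u,2t)-g(u,t))/t$ exists for every $u$. For every $a\in\mathbb R^d$,*

$$
\mu\{z\le a\}=\lim_{n\to\infty}\sum_{k\in\mathbb N_0^d}\frac{(-1/n)^{k_1+\dots+k_d}}{k_1!\cdots k_d!}\,e^{-n\,k\cdot a}\,L(nk). \tag{4}
$$

*The label operator is then $\mathcal B(h)=C^{-1}\bigl(\int hx\,d\mu\bigr)\mathbf 1^\top-G_h(0)$.*

**Signed channels.** Anonymous (2027, Theorem 5) also gives a version with three signed channels. The same two steps prove it for any finite number of channels.

**Corollary 2 (Channel characterisation).** *For $1\le i\le m$, let $\mu_i$ be a finite signed Borel measure on $K$ and let $B_i\in\mathbb R^{(d+1)\times C}$. For $\alpha$ in a fixed spanning subset of $\mathbb R^m$, put*

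$$
G_\alpha(W)=\sum_{i=1}^m\alpha_i\Bigl(\int x\operatorname{softmax}(W^\top x)^\top d\mu_i-B_i\Bigr).
$$

*Two such systems have the same pairs $(\mu_i,B_i)$ if and only if they have the same fields $G_\alpha$. This is also equivalent to having the same one-step maps $W\mapsto W-\gamma(G_\alpha(W)+\lambda W)$, for common known $\lambda$ and $\gamma\neq0$.*

## 4 Related Work and Scope

**Identifying a measure from sigmoids.** The theorem belongs to Anonymous (2027). The reduction to $h=1$, the use of the intercept entry with logits shifted by $\log(C-1)$, and the final subtraction are all taken from that proof. Its identification step follows Cybenko (1989), whose Fourier argument is still the one presented in a recent survey (Mukherjee & Talukdar, 2026). Lyons & Zumbrun (2016) prove the Cramér–Wold theorem by calculus and Crofton's measure instead. Monico (2024) gives an elementary approximation theorem for three hidden layers, which does not supply identification from single sigmoids.

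**From sigmoids to an algebra.** The shortest standard alternative extracts polynomials or exponentials from the activation and then applies a density theorem (Leshno et al., 1993; Pinkus, 1999). This is the closest route to the present one. Treating the logistic tail as an exponential is folklore. Alvarez (2026) uses a logistic tail to identify finitely many scalar features. Recent work on logistic mixtures expands a related kernel at $t=0$ and finishes by Fourier uniqueness (arXiv:2612.10568). Table 1 compares the routes.

| Route | Intermediate objects | Results needed beyond basic measure theory |
|---|---|---|
| Original proof, after Cybenko | Label totals, total mass, half-lines away from atoms, projections | Fourier uniqueness |
| Half-spaces, after Lyons & Zumbrun | Half-space masses, average distances | Crofton's formula, recovery from average distances |
| Derivatives or tails, then density | Polynomials or exponentials, all continuous functions | Weierstrass or Stone–Weierstrass |
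| This note | Exponentials, orthants | None |

Table 1: **Routes from gradients to the feature measure.** Basic measure theory means dominated convergence and the determination of a measure by its distribution function or by integrals of continuous functions.

**The double exponential.** Approximating a step by $\exp(-e^{ns})$ and expanding the outer exponential is due to Phragmén (1904). It underlies the Phragmén–Doetsch inversion formula for Laplace transforms (Arendt et al., 2011; see Baeumer, 2003, for related formulas). Equation (4) is a multivariate form of that inversion, adjusted to hold at discontinuities. The contribution here is to combine this device with a gradient difference, so that an explicit series does the work previously assigned to a uniqueness or density theorem.

**Scope and limitations.** The comparison of simplicity counts each argument together with the results it invokes. The proof uses compact support and the exact form of softmax, both hypotheses of Theorem 1. Cybenko's argument also covers general sigmoidal functions. The series (4) alternates, and no numerical stability is claimed. The source paper's results on compression, propagation and selection are separate statements and are not treated here.

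## 5 Conclusion

The training characterisation follows by computing the feature distribution function from the gradient field. Gradient differences supply exponentials, and a power series assembles them into orthant indicators. The label operator is what remains of the gradient once the feature term is known.

## A Proof of the Training Characterisation

Besides dominated convergence, one textbook fact is used: *two finite positive Borel measures on $\mathbb R^d$ that agree on every orthant $\{z\le a\}$ are equal.* This is uniqueness of measures on a generating $\pi$-system (Billingsley, 1995, Theorem 10.3).

*Proof of Theorem 1.* Statement 2 implies statement 1 by (1). Equal fields give equal trajectories by induction in (2), and hence equal readouts.

Assume statement 1. Since $G_h$ is linear in $h$, the fields agree for all $h\in\mathcal H$, including $h=1$. Let

$$
V=\Bigl\{f:K\to\mathbb R\text{ bounded and Borel}\ :\ \int f\,d\mu=\int f\,d\mu'\Bigr\}.
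$$

This is a vector space. By dominated convergence, it is closed under pointwise limits of uniformly bounded sequences.

**Step 1: $V$ contains every exponential.** Fix $u\in\mathbb R^d$. At the parameter $W_{u,t}$ of (3), the first class has probability $p_t(z)=te^{u\cdot z}/(1+te^{u\cdot z})$. The $(d+1,1)$ entry of $G_1(W_{u,t})$ is therefore $c_0\int p_t\,d\mu$ minus a label term independent of $t$. Subtracting the entries at $2t$ and $t$, for each source, shows that

$$
\frac{p_{2t}-p_t}{t}=\frac{e^{u\cdot z}}{(1+te^{u\cdot z})(1+2te^{u\cdot z})}\in V. \tag{5}
$$

These functions lie between $0$ and $\max_K e^{u\cdot z}$. Letting $t\downarrow0$ gives $e^{u\cdot z}\in V$.

**Step 2: $V$ contains every orthant indicator.** Fix $a\in\mathbb R^d$ and put

$$
S_n(z)=\frac1n\sum_{j=1}^d e^{n(z_j-a_j)}.
$$

Each power $S_n^r$, $r\ge0$, is a finite linear combination of exponentials, so it lies in $V$. The partial sums of $\sum_r(-S_n)^r/r!$ are bounded in absolute value by $\exp(\max_KS_n)$. Hence $e^{-S_n}\in V$.

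If $z\le a$, then $0\le S_n(z)\le d/n\to0$. If some $z_j>a_j$, then $S_n(z)\ge e^{n(z_j-a_j)}/n\to\infty$. Thus $e^{-S_n}\to\mathbf 1\{z\le a\}$ at every point. Since $0\le e^{-S_n}\le1$, the limit lies in $V$.

The distribution functions of $\mu$ and $\mu'$ therefore agree, so $\mu=\mu'$. Cancelling the common feature integral in (1) gives $\mathcal B(h)=\mathcal B'(h)$ for all $h\in\mathcal H$. ∎

## B Recovery and Signed Channels

*Proof of Corollary 1.* Integrating the identity in (5) and letting $t\downarrow0$ gives $L(u)=\int e^{u\cdot z}d\mu$. Multiplying the exponential series for the $d$ summands of $-S_n$ gives

$$
e^{-S_n(z)}=\sum_{k\in\mathbb N_0^d}\frac{(-1/n)^{k_1+\dots+k_d}}{k_1!\cdots k_d!}\,e^{n\,k\cdot(z-a)}.
$$

The absolute values of the terms sum to $e^{S_n(z)}$, which is bounded on $K$. The series may therefore be integrated termwise, and the sum in (4) equals $\int e^{-S_n}d\mu$. By the limit in Step 2, this tends to $\mu\{z\le a\}$. The formula for $\mathcal B$ is (1) at $W=0$, where every class has probability $1/C$. ∎

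*Proof of Corollary 2.* Equal pairs give equal fields. Since $\gamma\ne0$, a field and its one-step map determine each other.

Suppose the fields agree. The vectors $\alpha$ span $\mathbb R^m$, so each bracketed channel field agrees between the two systems. Steps 1 and 2 apply to $\mu_i$ and $\mu_i'$, because the label term is constant in $W$ and dominated convergence holds for finite signed measures. Hence $\mu_i-\mu_i'$ vanishes on every orthant. Its positive and negative parts have the same distribution function, so $\mu_i=\mu_i'$. Subtraction gives $B_i=B_i'$. ∎
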